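# Strong Learning in Fictitious Play Type Algorithms: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swenson, Kar and Xavier proposed a way to modify a Fictitious Play (FP) type algorithm so that the strategies actually played converge to equilibrium. We show that their general convergence theorem is false as stated: it fails for Generalized Weakened FP in matching pennies. We then give a short proof that it holds when either of two hypotheses is strengthened. It is enough that the empirical distributions oscillate slowly, or that the players' update counts stay a bounded distance apart. The first condition is necessary for Generalized Weakened FP to converge under all admissible schedules. The second is necessary for a schedule that ignores the play to work for all admissible algorithms. The original results on classical FP and Empirical Centroid FP follow with no added hypothesis.

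**Key words.** learning in games, fictitious play, strong convergence, asynchronous updates

## 1. Introduction

In Fictitious Play (FP) [1], each player best responds to the empirical distribution of the opponents' past actions. These distributions approach the set of Nash equilibria in two-player zero-sum games [2], potential games [3] and generic $2\times m$ games [4]. The strategies used in individual rounds may nevertheless stay far from equilibrium [5]. Following [6], we call the first kind of convergence *weak learning*, and convergence of the round-by-round strategies *strong learning*.

Swenson, Kar and Xavier [6] pass from one to the other as follows. Each player best responds in an increasingly rare set of rounds, records only those actions, and otherwise samples from the strategy learned so far. Their main result [6, Theorem 5.1] asserts that this gives strong learning for any FP-type algorithm whose weak learning survives vanishing errors in the best responses.

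**We do not prove that theorem as stated, because it is false.** Its hypotheses allow the numbers of updates made by two players to differ by $o(s)$ after $s$ updates, but they control an empirical distribution only over a bounded number of updates.

Our first contribution is a short proof that the theorem holds when this mismatch is removed from either side (Theorem 3.1). The only outside result it uses is Lévy's extension of the Borel–Cantelli lemmas. It recovers Corollaries 1 and 3 of [6] in full. It also shows that every algorithm admitted in [6] has a strongly convergent variant.

Our second contribution is a pair of counterexamples showing that each correction is sharp (Theorems 5.1 and 5.2). The first also refutes Corollary 2 of [6]. The second applies to the independent sampling scheme suggested there.

### 1.1. Related Work

The closest work is [6]. The algorithm, the idea of applying robustness to the embedded sequence of deliberate best responses, and the use of Lévy's theorem all come from that paper. Its proof uses six appendix lemmas, an auxiliary family of estimates held by the players, and a backward iteration over idle rounds. We replace these with one estimate, (3.6), which is stated along all rounds and used twice.

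The error in [6] is in the second lemma of its appendix. From the fact that two update counts have ratio tending to one, it infers that their difference tends to zero. Since the counts are integers, this would make them eventually equal. Theorem 3.1 includes that special case.

Robustness of FP to vanishing errors is due to Leslie and Collins [7]. Swenson, Kar, Xavier and Leslie [8] supplied a missing uniformity step and extended the result, and Empirical Centroid FP is treated in [9]. Asynchronous FP is studied in [10] and in [8, Section 7], where convergence is again derived from robustness. We claim no novelty for convergence in that setting. Stochastic FP [11] reaches convergence of strategies by a different route, smoothing the best response.

Our added hypotheses also have precedents. Slow oscillation is the classical Tauberian condition of R. Schmidt [12]. Conditions linking step sizes to update frequencies are standard in asynchronous stochastic approximation [13, 14]. The waiting rule of Section 4.4 is the bounded-staleness rule of distributed computing [15]. We know of no earlier counterexample to the general theorem of [6], and of no other proof in its setting.

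Section 2 fixes notation, and Section 3 states and proves the corrected theorem. Section 4 gives applications, Section 5 gives the counterexamples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Setup and Notation

Let $\Gamma$ be a finite game with players $N=\{1,\dots,n\}$. Player $i$ has a simplex $\Delta_i$ of mixed strategies, whose vertex set $A_i$ is identified with the actions. Put $\Delta^n:=\prod_i\Delta_i$ and $\Delta_{-i}:=\prod_{j\ne i}\Delta_j$. Let $U_i:\Delta^n\to\mathbb R$ be the multilinear expected utility and $NE$ the set of Nash equilibria. The pure $\epsilon$-best responses to $p\in\Delta_{-i}$ form the set
$$BR_i^\epsilon(p):=\{\alpha\in A_i:\ U_i(\alpha,p)\ge U_i(\alpha',p)-\epsilon\ \text{ for all }\alpha'\in A_i\}.$$
Norms and distances $d(\cdot,\cdot)$ are Euclidean, so each $\Delta_i$ has diameter at most $\sqrt2$. Assumptions keep the labels they have in [6].

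### 2.2. Repeated Play

The game is played in rounds $t=1,2,\dots$. The action of player $i$ in round $t$ is $a_i(t)$, and $\mathcal F_t$ is the information available after that round.

A *schedule* is an adapted family of variables $X_i(t)\in\{0,1\}$ with $X_i(1)=1$. Player $i$ is *active* in round $t$ if $X_i(t)=1$. Put
$$\ell_i(t):=\sum_{k\le t}X_i(k),\qquad \rho_i(t):=\mathbb P(X_i(t)=1\mid\mathcal F_{t-1}).$$
The following are required almost surely (a.s.) for all $i,j\in N$.

**A.1.** $\rho_i(t)\to0$.

**A.2.** $\sum_t\rho_i(t)=\infty$.

**A.3.** $\sum_{k\le t}\rho_i(k)\big/\sum_{k\le t}\rho_j(k)\to1$.

Lévy's extension of the Borel–Cantelli lemmas [16, Section 12.15] states that, a.s., $\ell_i$ is bounded if $\sum_t\rho_i(t)<\infty$, and $\ell_i(t)/\sum_{k\le t}\rho_i(k)\to1$ otherwise. Hence A.2 and A.3 together are equivalent to
$$\ell_i(t)\to\infty\quad\text{and}\quad \ell_j(t)/\ell_i(t)\to1\qquad\text{for all }i,j,\ \text{a.s.}\tag{2.1}$$

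## 3. General Setup

### 3.1. FP-Type Algorithm

An FP-type algorithm $\Psi=(f_i^q,f_i^p,f_i^\xi)_{i\in N}$ specifies how players summarize their actions, predict their opponents, and read off a learned strategy.

**A.4.** The empirical distribution of player $i$ after $s$ actions is given by a map $f_i^q(\cdot,s):A_i^s\to\Delta_i$.

For any action sequence $\alpha(1),\alpha(2),\dots$ in $A_i$, we call the sequence $x(s):=f_i^q(\alpha(1),\dots,\alpha(s),s)$ its *empirical path*.

**A.5.** Every empirical path satisfies $\|x(s+1)-x(s)\|\to0$.

**A.6.** The prediction maps $f_i^p:\Delta^n\to\Delta_{-i}$ are Lipschitz.

**A.7.** The convergence map $f^\xi=(f_1^\xi,\dots,f_n^\xi):\Delta^n\to\Delta^n$ is Lipschitz.

Consider a joint action sequence $\tilde a$ with empirical paths $\tilde q=(\tilde q_1,\dots,\tilde q_n)$. It is an *FP-type process* if, for some sequence $\epsilon_s\to0$,
$$\tilde a_i(s+1)\in BR_i^{\epsilon_s}\big(f_i^p(\tilde q(s))\big)\qquad\text{for all }i\in N,\ s\ge1.$$
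Fix an equilibrium set $E\subseteq\Delta^n$. Robust weak learning is the following hypothesis.

**A.8.** Every FP-type process satisfies $d(f^\xi(\tilde q(s)),E)\to0$.

### 3.2. Examples

Take step sizes $\gamma(s)\in(0,1]$ with $\gamma(s)\to0$ and $\sum_s\gamma(s)=\infty$, and define empirical paths by
$$x(1)=\alpha(1),\qquad x(s)=(1-\gamma(s))\,x(s-1)+\gamma(s)\,\alpha(s).\tag{3.1}$$

*Generalized Weakened FP* (GWFP), in the form considered in [6], uses (3.1) with $f_i^p(q)=q_{-i}$, $f^\xi(q)=q$ and $E=NE$. *Classical FP* is the case $\gamma(s)=1/s$.

*Empirical Centroid FP* (ECFP) is defined when the players share an action set. Write $\bar q:=\frac1n\sum_jq_j$, and let $\bar q_{-i}$ consist of $n-1$ copies of $\bar q$. ECFP uses $\gamma(s)=1/s$ and $f_i^p(q)=\bar q_{-i}$, with one of two targets:

- $f_i^\xi(q)=\bar q$, and $E$ is the set of consensus equilibria $C:=\{p\in NE:p_1=\dots=p_n\}$;
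- $f_i^\xi(q)=q_i$, and $E$ is the set $MCE$ of mean-centric equilibria, those $p$ for which each $p_i$ maximizes $U_i(\cdot,\bar p_{-i})$.

All of these algorithms satisfy A.4–A.7.

### 3.3. The Randomized Variant of an FP-Type Algorithm

Given $\Psi$ and a schedule, the variant constructed in [6] runs as follows. The first action is arbitrary. After round $t$, the distribution $q_i(t)$ is obtained by applying $f_i^q(\cdot,\ell_i(t))$ to the actions player $i$ has taken in active rounds. Put $\xi(t):=f^\xi(q(t))$. Before round $t\ge2$, player $i$ selects
$$b_i(t-1)\in BR_i^{\eta_t}\big(f_i^p(q(t-1))\big),\tag{3.2}$$
where the tolerances satisfy

**A.10.** $\eta_t\to0$.

An active player plays $b_i(t-1)$, and an inactive player samples from $\xi_i(t-1)$. The mixed strategy in round $t$ is therefore
$$g_i(t):=\rho_i(t)\,b_i(t-1)+(1-\rho_i(t))\,\xi_i(t-1).\tag{3.3}$$
(The corresponding display in [6] has $\xi_i(t)$, while its sampling rule and proof use $\xi_i(t-1)$. Our results hold under either reading.)

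Since $\|g_i(t)-\xi_i(t-1)\|\le\sqrt2\,\rho_i(t)$, assumption A.1 gives, a.s.,
$$d(g(t),E)\to0\iff d(\xi(t),E)\to0.\tag{3.4}$$

### 3.4. General Result

The claim of [6, Theorem 5.1] is that A.1–A.8 and A.10 imply $d(g(t),E)\to0$ a.s. We need one of the following in addition.

**A.3⁺ (bounded lag).** $\sup_t|\ell_i(t)-\ell_j(t)|<\infty$ a.s. for all $i,j$. The bound may be random.

**A.5⁺ (slow oscillation).** Every empirical path satisfies $\|x(r_k)-x(s_k)\|\to0$ whenever $s_k\to\infty$ and $r_k/s_k\to1$.

For the paths (3.1) and $r\ge s$, we have $\|x(r)-x(s)\|\le\sqrt2\sum_{s<m\le r}\gamma(m)$. They therefore satisfy A.5⁺ if
$$\sum_{s_k<m\le r_k}\gamma(m)\to0\qquad\text{whenever } r_k\ge s_k\to\infty\text{ and }r_k/s_k\to1.\tag{3.5}$$
This holds when $\gamma(s)\le c/s$, since the sum is then at most $c\,(r_k/s_k-1)$.

**Theorem 3.1.** *Let $\Gamma$ be a finite game, $E$ an equilibrium set, and $\Psi$ an FP-type algorithm satisfying A.4–A.8, whose randomized variant satisfies A.1–A.3 and A.10. If either A.3⁺ or A.5⁺ holds, then $d(g(t),E)\to0$ almost surely.*

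### 3.5. Proof of Theorem 3.1

*Proof.* Fix a sample path on which (2.1) and the almost sure hypotheses hold. Let $\tau_i(s)$ be the $s$-th active round of player $i$. Put $\tilde a_i(s):=a_i(\tau_i(s))$, and let $\tilde q_i$ be the empirical path of $\tilde a_i$. By definition, $q_i(t)=\tilde q_i(\ell_i(t))$. For each $i$,
$$\|q(t)-\tilde q(\ell_i(t))\|\to0\qquad\text{as }t\to\infty.\tag{3.6}$$
Indeed, the $j$-th component of the difference is $\tilde q_j(\ell_j(t))-\tilde q_j(\ell_i(t))$. Under A.5⁺ it tends to zero by (2.1). Under A.3⁺ it is, up to sign, a sum of boundedly many increments of $\tilde q_j$ whose indices tend to infinity, so it tends to zero by A.5.

By A.6, the finitely many functions $U_i(\alpha,f_i^p(\cdot))$, $\alpha\in A_i$, have a common Lipschitz constant $L$. Take $t=\tau_i(s+1)-1$, so that $\ell_i(t)=s$ and $t\ge s$. By (3.2), $\tilde a_i(s+1)$ is an $\eta_{t+1}$-best response to $f_i^p(q(t))$. It is therefore a best response to $f_i^p(\tilde q(s))$ up to the error
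$$\eta_{t+1}+2L\,\|q(t)-\tilde q(s)\|,$$
which tends to zero as $s\to\infty$ by A.10 and (3.6). Taking $\epsilon_s$ to be the largest of these $n$ errors shows that $\tilde a$ is an FP-type process.

Finally,
$$d(\xi(t),E)\le\big\|f^\xi(q(t))-f^\xi(\tilde q(\ell_1(t)))\big\|+d\big(f^\xi(\tilde q(\ell_1(t))),E\big).$$
The first term tends to zero by (3.6) and A.7, and the second by A.8. Now apply (3.4). ∎

## 4. Applications of the General Result

To verify A.8 for particular algorithms, we use the same two results as [6].

- **(R1)** In a two-player zero-sum game, a potential game or a generic $2\times m$ game, GWFP satisfies A.8 with $E=NE$ ([7, Corollary 5]; see also [8, Theorem 4.1 and Lemma 4.2]).
- **(R2)** If the players share an action set and a permutation-invariant utility function, both versions of ECFP satisfy A.8 [9, Theorem 1].

### 4.1. Strong Convergence in Classical FP

The following is Corollary 1 of [6], with approximate best responses also allowed.

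**Corollary 1.** *Let $\Gamma$ be as in (R1). Under A.1–A.3 and A.10, the randomized variant of classical FP satisfies $d(g(t),NE)\to0$ a.s.*

*Proof.* The step size $1/s$ gives A.5⁺, and (R1) gives A.8. Apply Theorem 3.1. ∎

### 4.2. Strong Convergence in Generalized Weakened FP

**Corollary 2.** *Let $\Gamma$ be as in (R1), and let the step sizes satisfy (3.5). Under A.1–A.3 and A.10, the randomized variant of GWFP satisfies $d(g(t),NE)\to0$ a.s.*

*Proof.* Condition (3.5) gives A.5⁺, and (R1) gives A.8. Apply Theorem 3.1. ∎

Corollary 2 of [6] omits (3.5). Section 5.1 shows that it fails for every step-size sequence violating (3.5).

### 4.3. Strong Convergence in Empirical Centroid FP

The following is Corollary 3 of [6].

**Corollary 3.** *Let $\Gamma$ be as in (R2). Under A.1–A.3 and A.10, the randomized variants of the two versions of ECFP satisfy $d(g(t),C)\to0$ and $d(g(t),MCE)\to0$ a.s., respectively.*

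*Proof.* The step size $1/s$ gives A.5⁺, and (R2) gives A.8. Apply Theorem 3.1. ∎

### 4.4. Strong Convergence in an Arbitrary FP-Type Algorithm

No added condition on $\Psi$ is needed if players who get too far ahead wait. Fix $\beta\in(0,1]$ and an integer $K\ge1$. In round $t\ge2$, each player tosses an independent coin with success probability $t^{-\beta}$. Player $i$ is active exactly when that coin succeeds and
$$\ell_i(t-1)<\min_j\ell_j(t-1)+K.$$
The counts are observable if deliberate best responses are tagged, as [6] suggests.

**Corollary 4.** *Let $\Psi$ satisfy A.4–A.8, and assume A.10. With this schedule, $d(g(t),E)\to0$ a.s.*

*Proof.* Since $\rho_i(t)\le t^{-\beta}$, A.1 holds. By induction the counts differ by at most $K$, which gives A.3⁺.

Almost surely, every player's coin succeeds infinitely often. If $\min_j\ell_j(t)$ were bounded, a player with the smallest final count would eventually never wait, and so would be active infinitely often, a contradiction. Thus (2.1) holds, and with it A.2 and A.3. Apply Theorem 3.1. ∎

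## 5. Counterexamples and Sharpness

Each theorem in this section contradicts the general theorem of [6]. Throughout, $\eta_t=0$.

### 5.1. Necessity of the Step-Size Condition

In matching pennies, two players each choose heads or tails. Player 1 wins a unit from player 2 if the choices agree, and loses a unit otherwise. In the unique equilibrium both play $(\frac12,\frac12)$. By (R1), GWFP satisfies A.4–A.8 in this game.

**Theorem 5.1.** *Consider GWFP in matching pennies, with ties broken in favor of heads. If the step sizes violate (3.5), there is a schedule satisfying A.1–A.3 under which, almost surely, $d(g(t),NE)\not\to0$.*

*Proof.* Passing to a subsequence, we find $c>0$ and integers $1\le s_1<r_1\le s_2<r_2\le\cdots$ with
$$r_k/s_k\to1,\qquad\sum_{s_k<m\le r_k}\gamma(m)\ge c.$$
Let $(\ell_1,\ell_2)$ move by unit steps along the following path from $(1,1)$. From $(s_k,s_k)$ it goes straight to $(r_k,s_k)$ and then to $(r_k,r_k)$. From any other diagonal point $(s,s)$ that it visits, it goes to $(s+1,s)$ and then to $(s+1,s+1)$.

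In round $t\ge2$, toss an independent coin with success probability $1/t$. On success, the player whose count is due to increase is active. Otherwise nobody is active. Then $\rho_i(t)\le1/t$, so A.1 holds. Almost surely there are infinitely many successes, and the whole path is traversed. Since $r_k/s_k\to1$, this gives (2.1), and hence A.2 and A.3.

Between $(s_k,s_k)$ and $(r_k,s_k)$ the distribution $q_2$ is constant, so player 1 repeats a single best response. The weight that $q_1$ gives to the other action is thus multiplied by
$$\prod_{s_k<m\le r_k}(1-\gamma(m))\le e^{-c}.$$
If $q_1(t)$ converged to $(\frac12,\frac12)$, these factors would tend to one. So $\xi(t)=q(t)$ does not converge to the equilibrium, and by (3.4) neither does $g(t)$. ∎

A concrete instance is $\gamma(s)=s^{-1/2}$, with $s_k=k^2$, $r_k=(k+1)^2$ and $c=1$.

Together with Corollary 2, this shows that GWFP achieves strong learning in all the games of (R1), under all schedules satisfying A.1–A.3, *if and only if* (3.5) holds.

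For nonincreasing step sizes, (3.5) is equivalent to $\gamma(s)=O(1/s)$. Sufficiency was shown in Section 3.4. Conversely, if $r_k\gamma(r_k)\to\infty$, put $s_k:=r_k-\lceil1/\gamma(r_k)\rceil$. Then $s_k/r_k\to1$, while the sum in (3.5) is at least one.

### 5.2. Necessity of Bounded Lag

Call a schedule *exogenous* if it has a prescribed law and is independent of the randomness used to choose actions. Such a schedule can be paired with any algorithm.

**Theorem 5.2.** *Let an exogenous schedule satisfy A.1–A.3, and let $B$ be the event that $\sup_t|\ell_1(t)-\ell_2(t)|=\infty$. There are a game and an algorithm satisfying A.4–A.8, with $E=C$, such that $d(g(t),E)\not\to0$ almost surely on $B$.*

*Proof.* Choose integers $0=T_0<T_1<\cdots$ such that, for $k\ge1$,
$$\mathbb P\Big(B\cap\Big\{\max_{t\le T_k}|\ell_1(t)-\ell_2(t)|<k^2\Big\}\Big)\le2^{-k}.$$
Define $\theta(0):=0$ and $\theta(s):=\theta(s-1)+1/k$ for $T_{k-1}<s\le T_k$. Put $D(t):=\theta(\ell_1(t))-\theta(\ell_2(t))$.

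For $t\le T_k$ both counts are at most $T_k$, so $|D(t)|\ge|\ell_1(t)-\ell_2(t)|/k$. By the Borel–Cantelli lemma, $D$ is a.s. unbounded on $B$. Its increments tend to zero, because both counts tend to infinity. It therefore crosses infinitely many odd multiples of $\pi$ with vanishing overshoot, and
$$\limsup_{t\to\infty}|\sin(D(t)/2)|=1\qquad\text{a.s. on }B.\tag{5.1}$$

Give all players the same three actions and zero utility, so that $C=\{p:p_1=\dots=p_n\}$. Fix a circle of radius $R>0$ in the triangle of mixed strategies, and let $z(\varphi)$ be its point at angle $\varphi$. Set
$$f_i^q(\cdot,s)\equiv z(\theta(s)),\qquad f_i^p(q)=q_{-i},\qquad f^\xi(q)=q.$$
Assumptions A.4, A.6 and A.7 are immediate, and A.5 holds because the increments of $\theta$ vanish. Assumption A.8 holds because all players have the same empirical path.

In the randomized variant, however, $\|q_1(t)-q_2(t)\|=2R\,|\sin(D(t)/2)|$. The claim follows from (5.1) and (3.4). ∎

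The players may be relabeled. Hence, by Theorems 3.1 and 5.2, an exogenous schedule satisfying A.1–A.3 gives strong learning for all algorithms satisfying A.4–A.8 *if and only if* it satisfies A.3⁺.

In particular, take the schedule suggested in [6]: independent coins with $\rho_i(t)=t^{-\beta}$, where $\beta\in(0,1]$. Then $\ell_1(t)-\ell_2(t)$ is a sum of independent, centered, uniformly bounded variables, and its variance diverges. The central limit theorem gives $\mathbb P(|\ell_1(t)-\ell_2(t)|\le M)\to0$ for every $M$, so $\mathbb P(B)=1$. For the algorithm of Theorem 5.2, strong learning then fails with probability one.

## 6. Conclusions

Robust weak learning transfers to strong learning when the difference between the players' update counts has a vanishing effect on their empirical distributions. The hypotheses of [6] do not guarantee this. Slow oscillation or bounded lag does, and the proof then reduces to the estimate (3.6).

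Each condition is sharp in the sense of Section 5. A particular algorithm may still converge under a particular schedule when both conditions fail, and we have not classified such pairs.
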